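\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\lf}{\operatorname{left}}
\newcommand{\rt}{\operatorname{right}}
\newcommand{\cont}{\operatorname{cont}}

\begin{document}

\title{Stochastic Flow Networks from\\ Splitters of Unknown Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic flow network routes a token through two-way splitters until it reaches an output. A reduced fraction $\frac ab$ can be realized with $\lceil\log_2 b\rceil$ fair splitters, which is optimal, and von Neumann's procedure makes one fair splitter out of three biased ones. In this paper, we ask whether this factor of three is the true price of not knowing the bias. All splitters share one bias $p$, and the output probability must be exactly $\frac ab$ for every $p\in(0,1)$.

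We show that there is a constant $\kappa$, with $1.892<\kappa<2.146$, such that the optimal size is $(\kappa+o(1))\log_2 b$ when $b\to\infty$ and $\frac ab$ stays bounded away from $0$ and $1$. Every reduced fraction in $(0,1)$ needs at least $3\log_3 b$ splitters, and $2.881\log_2 b+O(1)$ always suffice. Hence an unknown bias costs a constant factor, and von Neumann's procedure overpays for every target with a large denominator. The constructions come from a fact about planar maps, of which von Neumann's procedure is the smallest case: a token that turns left or right on Tutte's alternating dimaps exits with a probability that does not depend on $p$. The exact value of $\kappa$ is left open. If the target has to be met only in the limit $p\to0$, we determine the optimal size, which is $3\log_3 b+O(1)$.
\end{abstract}

\section{Introduction}

In 1951, von Neumann \cite{Neumann} showed how to get a fair bit from a coin of unknown bias: toss it in pairs, and stop at the first pair with two different results. Most of the later work, such as that of Elias \cite{Elias} and Peres \cite{Peres}, reduces the number of tosses. Knuth and Yao \cite{KY} minimized the number of fair tosses needed for a given distribution. Mossel and Peres \cite{MP} proved that a finite automaton can turn a $p$-coin into an $f(p)$-coin, for $f:(0,1)\to(0,1)$, exactly when $f$ is a rational function over $\mathbb Q$. They asked for the smallest automaton for a given $f$ \cite[Problem 4.1]{MP}.

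When the device has to be built, for example from chemical reactions, its size is the main cost. Zhou, Chen and Bruck \cite{ZCB} studied this cost for stochastic flow networks. They proved that a reduced fraction $\frac ab$ needs exactly $\lceil\log_2 b\rceil$ fair splitters; see also Wang \cite{Wang}, where the same bound appears for conic representations. They assume fair splitters without loss of generality, because von Neumann's procedure is a network of three $p$-splitters that acts as a fair one.

This assumption preserves the set of realizable probabilities, but it need not preserve optimality. Suppose that the splitters come from one batch whose bias is unknown. Let $S(\frac ab)$ be the least number of them that realizes $\frac ab$ whatever the bias is. The results above give only
$$\lceil\log_2 b\rceil\le S(\tfrac ab)\le 3\lceil\log_2 b\rceil ,$$
and we know of no better general bounds. Must the bias be removed splitter by splitter? Or can a large network cancel it globally, at a vanishing cost per splitter? We show that both answers are no.

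Our results are the following, with all fractions reduced and in $(0,1)$.
\begin{enumerate}
\item \emph{A lower bound for every target:} $S(\frac ab)\ge3\log_3 b>1.892\log_2 b$.
\item \emph{Planarity cancels the bias:} Plane alternating dimaps give networks whose output probability does not depend on $p$.
\item \emph{One rate for almost all targets:} There is a constant $\kappa<2.146$ such that $S(\frac ab)=(\kappa+o(1))\log_2 b$ for $\frac ab$ bounded away from $0$ and $1$. Without this restriction, $S(\frac ab)\le2.881\log_2 b+O(1)$. For each fixed $p$, the expected latency of these networks is bounded.
\item \emph{Optimal size for a vanishing bias:} If the target is required only as $p\to0$, as with one fast and one slow reaction, the optimal size is $3\log_3 b+O(1)$.
\item \emph{Distributions:} The same $\kappa$ governs distributions on any fixed number of outputs, with probabilities bounded away from $0$.
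\end{enumerate}

Several of our tools come from elsewhere. Alternating dimaps and their potentials on vertices and faces are due to Tutte \cite{Tutte}, who used them to dissect equilateral triangles. Szabados \cite{Szabados} found such dissections of logarithmic size. McCourt \cite{McCourt}, and the earlier work cited there, gave exponential upper and lower bounds on the largest Laplacian determinant of a dimap of given size. We have not seen dimaps used to remove the bias of a coin. For this purpose a large determinant is not enough, since a single entry of the inverse Laplacian must have a large denominator. Spanning forests were used by Skomra \cite{Skomra} to bound denominators in Markov chains with known rational probabilities. Our passage from one target to all targets extends the size-relaxed construction of \cite{ZCB} by numeration in a rational base, as studied in \cite{AFS}.

Section~\ref{sec_pre} fixes the model and recalls the tools. Section~\ref{sec_lower} proves the lower bound, and Section~\ref{sec_planar} gives the planar constructions. Section~\ref{sec_all} turns them into networks for arbitrary rational probabilities. Section~\ref{sec_dist} treats distributions, and Section~\ref{sec_end} compares the different kinds of splitters.

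\section{Preliminaries}
\label{sec_pre}

\subsection{Bias-Free Networks}

A network has $N$ splitters, one of which is the input $s$, and two outputs $0$ and $1$. The number $N$ is its size. A token at a splitter $x$ follows the H-edge to $H(x)$ with probability $p$, and the T-edge to $T(x)$ with probability $q=1-p$. We assume that some output can be reached from every splitter. For $0<p<1$, the probabilities $f_x$ of going from $x$ to output $1$ are then the unique solution of
\begin{equation}\label{eq_harm}
f_x=pf_{H(x)}+qf_{T(x)},\qquad f_0=0,\quad f_1=1 .
\end{equation}
Networks with more outputs are defined in the same way. The expected latency is the expected number of splitters that a token passes.

We call a network \emph{bias-free} if $f_s$ has the same value for all $p\in(0,1)$. A bias-free network with value $\theta$ can be used as a $\theta$-splitter inside a larger network. We write $S(\theta)$ for the least size of such a network. Exchanging the outputs shows that $S(1-\theta)=S(\theta)$.

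Since $f_s$ is a rational function of $p$ over $\mathbb Q$, a network that realizes $\frac ab$ for infinitely many values of $p$, or for one transcendental value, is already bias-free. So it does not help to know $p$ approximately.

\subsection{Spanning Forests}

A \emph{forest} $F$ of a network selects one outgoing edge at each splitter, so that the selected edges contain no directed cycle. Following them leads from $s$ to an output. Let $\eta(F)$ be the number of H-edges in $F$. By the all-minors matrix-tree theorem \cite{Chaiken}, a token reaches output $\beta$ with probability
\begin{equation}\label{eq_forest}
\frac{\sum_{F:\,s\to\beta}\;p^{\eta(F)}q^{N-\eta(F)}}{\sum_F p^{\eta(F)}q^{N-\eta(F)}} .
\end{equation}

We also use Fulkerson's theorem \cite{Fulkerson}. Take a digraph with a root that is reachable from every vertex, and give each edge $e$ a nonnegative integer cost $c_e$. The least cost of a spanning tree directed toward the root equals the largest size of a family of nonempty vertex sets, avoiding the root and with repetition allowed, such that each edge $e$ leaves at most $c_e$ of the sets.

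\subsection{Alternating Dimaps}

A \emph{dimap} will mean a connected loopless directed multigraph, drawn on the sphere without crossings, in which incoming and outgoing edges alternate around every vertex. The boundary of each face is then a directed closed walk. We write $\lf(e)$ and $\rt(e)$ for the faces on the two sides of an edge $e$.

At its head, $e$ lies between two outgoing edges, which coincide if there is only one. The sharp left turn $H(e)$ has the same left face as $e$. The sharp right turn $T(e)$ has the same right face as $e$.

Fix a root vertex $r$. The \emph{Laplacian} $L$ is indexed by the other vertices. Its entry $L_{xx}$ is the in-degree of $x$, and $-L_{xy}$ is the number of edges from $y$ to $x$. In-degrees equal out-degrees, so a dimap is strongly connected and $L$ is invertible.

A \emph{digon} is a pair of opposite edges bounding a face. Replacing every edge of a connected loopless plane graph by a clockwise digon gives a dimap.

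\section{Lower Bound on the Network Size}
\label{sec_lower}

A bias-free network must work when $p$ is very small. This alone forces it to be much larger than a network of fair splitters.

\begin{Theorem}\label{th_lower}
Suppose that, as $p\to0$, the output probabilities of a network of size $N$ tend to rational numbers with least common denominator $b$. Then $N\ge3\log_3 b$. In particular, $S(\frac ab)\ge3\log_3 b$ for every reduced fraction $\frac ab\in(0,1)$.
\end{Theorem}

\begin{proof}
Let $k$ be the least value of $\eta(F)$, and let $M$ be the number of forests that attain it. Only these forests contribute to the limit of (\ref{eq_forest}). Hence each limit is a multiple of $\frac1M$, and $b\le M$.

Merge the outputs into one root, so that forests become spanning trees directed toward it. Give cost $1$ to the H-edges and cost $0$ to the T-edges. Fulkerson's theorem provides $k$ nonempty sets of splitters such that no T-edge leaves any of them, and each H-edge leaves at most one. Let $E_i$ be the set of edges leaving the $i$th set. Then $E_1,\dots,E_k$ are disjoint sets of H-edges, so $\sum_i|E_i|\le N$.

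Every forest contains an edge of each $E_i$. So a forest with only $k$ H-edges contains exactly one edge of each $E_i$ and no other H-edge. A forest is determined by its H-edges. Since $n\le3^{n/3}$ for every positive integer $n$,
$$b\le M\le\prod_{i=1}^k|E_i|\le3^{N/3}.\eqno\qedhere$$
\end{proof}

\section{Planar Constructions}
\label{sec_planar}

In this section, we construct bias-free networks in which the splitters cooperate to cancel the bias. We first give the general construction, and then apply it to two families of dimaps.

\subsection{Left-right networks}

Think of a dimap as a map of one-way streets. At the end of each street, a token turns sharply left with probability $p$ and sharply right with probability $q$. One street $e_0$ is the exit, and the output records whether the token entered it by a left or a right turn.

\begin{Theorem}\label{th_planar}
Take a dimap with $E$ edges whose root $r$ has at least two outgoing edges. Let $e_0$ be an edge from $r$ to $y$. Let $g$ be an edge from $w$ to $r$ that is next to $e_0$ in the cyclic order around $r$. Then a bias-free network of size $E-1$ realizes the probability $(L^{-1})_{wy}$.
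\end{Theorem}

\begin{proof}
After reflecting the sphere if necessary, we have $T(g)=e_0$. The splitters are the edges $e\ne e_0$, with successors $H(e)$ and $T(e)$. We replace the successor $H(e)=e_0$ by output $1$, and the successor $T(e)=e_0$ by output $0$. The input is $s=H(g)$. It differs from $e_0$ because $r$ has at least two outgoing edges.

The maps $H$ and $T$ are permutations of the edges. All the edges at a vertex lie in one orbit of the group that they generate, so this group is transitive. The inverse of a permutation of a finite set is a positive power of it. Hence $e_0$, and so an output, can be reached from every splitter.

a) We define two potentials that do not involve $p$. Put $\phi(x)=(L^{-1})_{xy}$ for $x\ne r$, and $\phi(r)=0$. Let $c(e)$ be the value of $\phi$ at the tail of $e$, except that $c(e_0)=1$. The equation $L\phi=\mathbf 1_y$ says that, at each vertex $x\neq r$, the sum of $c$ over the outgoing edges equals its sum over the incoming edges. The same then holds at $r$, so $c$ is a circulation.

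A circulation on the sphere is a difference of face potentials. So there is a function $\psi$ on the faces with
$$\psi(\lf(e))-\psi(\rt(e))=c(e)$$
for all $e$. We normalize it by $\psi(\rt(e_0))=0$, which gives $\psi(\lf(e_0))=1$.

b) We claim that the solution of (\ref{eq_harm}) is
\begin{equation}\label{eq_affine}
f_e=p\,\psi(\lf(e))+q\,\psi(\rt(e)).
\end{equation}
Let $x$ be the head of $e$. Both successors of $e$ have tail $x$, and each shares one face with $e$. So (\ref{eq_affine}) gives
\begin{align*}
f_{H(e)}&=\psi(\lf(e))-q\,\phi(x),\\
f_{T(e)}&=\psi(\rt(e))+p\,\phi(x).
\end{align*}
These formulas remain true when the successor is an output. In that case $x=r$ and $\phi(x)=0$, and the shared face has potential $1$ in the first formula and $0$ in the second. In $pf_{H(e)}+qf_{T(e)}$ the terms $pq\,\phi(x)$ cancel, and what remains is $f_e$. This proves the claim.

c) The edge $s$ leaves $r$, so $c(s)=0$ and its two faces have the same potential. Therefore
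$$f_s=\psi(\lf(g))=\psi(\rt(e_0))+c(g)=\phi(w)$$
for every $p$.
\end{proof}

For two vertices joined by two digons we have $L=(2)$. The theorem gives $\frac12$ with three splitters, and this network is von Neumann's procedure.

For another example, take a triangle on $r,y,w$ with every edge replaced by a digon. The theorem gives $\frac13$ with the five splitters of Table~\ref{tab_example}, where substitution into the optimal fair network would use six. The values inside the network depend on $p$, but the value at the input does not.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Splitter $e$ & $H(e)$ & $T(e)$ & $f_e$\\ \hline
$rw$ (input) & $wr$ & $wy$ & $1/3$\\
$wr$ & $rw$ & output $0$ & $p/3$\\
$wy$ & $yw$ & $yr$ & $(1+p)/3$\\
$yw$ & $wy$ & $wr$ & $2p/3$\\
$yr$ & output $1$ & $rw$ & $(1+2p)/3$\\ \hline
\end{tabular}
\caption{A bias-free network for the probability $\frac13$.}
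\label{tab_example}
\end{table}

\subsection{Fan construction}

Our first family realizes very small probabilities. Let $F_n$ denote the Fibonacci numbers, with $F_1=F_2=1$.

\begin{Theorem}\label{th_fan}
For $k\ge2$, we have $S(1/F_{2k})\le4k-3$. In particular, there is an integer $B\ge2$ with $S(1/B)\le2.881\log_2B$.
\end{Theorem}

\begin{proof}
Join $r$ to every vertex of a path $y_1,\dots,y_k$, and replace each of the $2k-1$ edges by a digon. Numbering the path in the suitable direction, the edges $r\to y_1$ and $y_k\to r$ are adjacent at $r$ across the outer face.

The matrix $L$ is tridiagonal, with diagonal $2,3,\dots,3,2$ and with $-1$ beside the diagonal. Hence $(L^{-1})_{k1}=1/\det L$. By induction, the leading minor of order $j<k$ is $F_{2j+1}$. So $\det L=2F_{2k-1}-F_{2k-3}=F_{2k}$, and Theorem~\ref{th_planar} applies. Finally, $(4k-3)/\log_2F_{2k}$ tends to $2/\log_2\frac{1+\sqrt5}2=2.8808\ldots$
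\end{proof}

\subsection{Lattice construction}

Our second family produces large denominators at a better rate. For a polynomial $f(x,y)$, let $\mathrm m(f)$ be the average of $\ln|f|$ over $|x|=|y|=1$. Smyth \cite{Smyth} evaluated
$$\mu=\mathrm m(1+x+y)=0.3230659\ldots,$$
so that $\ln2/\mu=2.1455\ldots$ We write $\cont(\cdot)$ for the greatest common divisor of the entries of an integer vector, or of the coefficients of an integer polynomial.

\begin{Theorem}\label{th_lattice}
For every $\epsilon>0$, there is a reduced fraction $\frac uv\in(0,1)$ with
$$S(\tfrac uv)\le\Big(\frac{\ln2}{\mu}+\epsilon\Big)\log_2v .$$
\end{Theorem}

\begin{proof}
We use a triangular lattice on a cylinder. Its determinant is large, and we adjust the boundary so that little of it cancels in the output probability.

a) \emph{The dimap.} Fix $k\ge3$, $R\ge2$, $h\ge2$, and integers $1\le t_1,\dots,t_k\le R$. The vertices are $r$ and the pairs $(i,j)$, with $i$ taken modulo $k$ and $1\le j\le h$. Whenever both ends exist, there are edges from $(i,j)$ to
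$$(i+1,j),\qquad(i,j+1),\qquad(i-1,j-1).$$
Draw them on a cylinder, put $r$ in the top cap, and join $(i,h)$ to $r$ by $t_i$ digons.

The six edges at an inner vertex alternate. At the bottom and at the top, two consecutive edges are missing, and at the top the digons take their place. So we have a dimap with at most $3kh+2kR$ edges. Apply Theorem~\ref{th_planar} to the two edges of a digon between $r$ and $y=(1,h)$. It gives a bias-free network for $(L^{-1})_{yy}$.

b) \emph{The output probability.} Let $Z$ be the cyclic shift, $(Zx)_i=x_{i-1}$, and let $\Theta=\operatorname{diag}(t_1,\dots,t_k)$. Suppose that $L\phi$ vanishes below the top layer, and let $\phi_j$ be the part of $\phi$ on layer $j$. With the convention $\phi_0=\phi_1$, this means that
$$(3-Z)\phi_j-\phi_{j-1}-Z^{-1}\phi_{j+1}=0\qquad(1\le j<h).$$
Hence $\phi_j=P_j(Z)\phi_1$, where $P_0=P_1=1$ and
\begin{equation}\label{eq_rec}
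P_{j+1}(z)=z\big((3-z)P_j(z)-P_{j-1}(z)\big).
\end{equation}
On the top layer, $L\phi$ equals $(\Theta P+Q)\phi_1$, where
$$P=P_h(Z),\qquad Q=(2-Z)P_h(Z)-P_{h-1}(Z).$$
So $\Theta P+Q$ is invertible, and the top-layer block of $L^{-1}$ is $\Gamma=P(\Theta P+Q)^{-1}$.

The same holds for all real $t_i>0$. Moreover, all entries of $\Gamma$ are positive. Indeed, $L$ is a positive diagonal matrix times $I-A$, where $A$ is irreducible and substochastic with some row sum below $1$.

Let $\Delta=\det(\Theta P+Q)$. This is an integer polynomial of degree at most one in each $t_i$. Differentiation gives
\begin{equation}\label{eq_diff}
\frac1\Delta\frac{\partial\Delta}{\partial t_i}=\Gamma_{ii}>0,\qquad
\frac{\partial\Gamma_{ii}}{\partial t_1}=-\Gamma_{i1}\Gamma_{1i}<0 .
\end{equation}
Our network realizes $\Gamma_{11}$.

c) \emph{We have $\cont(\Delta)=1$.} Fix a prime and work over the algebraic closure of its prime field. Triangularizing $Z$ shows that $\Delta(t,\dots,t)$ is the product of the factors
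$$tP_h(\zeta)+(2-\zeta)P_h(\zeta)-P_{h-1}(\zeta)$$
over the eigenvalues $\zeta$ of $Z$, which are nonzero. If a factor were the zero polynomial in $t$, then $P_h(\zeta)=P_{h-1}(\zeta)=0$. Running (\ref{eq_rec}) backwards would give $P_1(\zeta)=0$, which is false. So no prime divides all the coefficients of $\Delta$.

d) \emph{Choosing the boundary.} By (\ref{eq_rec}), the absolute values of the coefficients of $P_j$ sum to at most $5^j$. So the coefficients of $\Delta$ are bounded by
$$X=(R+4)^k5^{kh},$$
also after some of the $t_i$ are given values in $[1,R]$.

We choose $t_k,t_{k-1},\dots,t_2$ in this order. When we reach $t_i$, we have $\Delta=U+t_iW$, where $U$ and $W$ are integer polynomials in $t_1,\dots,t_{i-1}$. They are linearly independent. Otherwise $\Gamma_{ii}=W/(U+t_iW)$ would not depend on $t_1$, contrary to (\ref{eq_diff}). By Lemma~\ref{lem_shift} in the Appendix, some $t_i\in\{1,\dots,R\}$ multiplies $\cont(\Delta)$ by at most
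$$\gamma=R^R(2X^2)^{1/R}.$$
At the end, $\Delta=U+t_1W$ with integers $U,W$ and $\gcd(U,W)\le\gamma^{k-1}$. We set $t_1=1$. The reduced denominator $v$ of $\Gamma_{11}=W/(U+W)$ is then at least $|\Delta|/\gamma^{k-1}$.

e) \emph{The rate.} By (\ref{eq_diff}), $|\Delta|$ increases in each $t_i$. Also $P+Q=Z^{-1}P_{h+1}(Z)$. Hence
$$\ln v\ge\sum_{\zeta^k=1}\ln|P_{h+1}(\zeta)|-(k-1)\ln\gamma .$$
Let $h\to\infty$ with $k$ and $R$ fixed. By Lemma~\ref{lem_growth} in the Appendix, the sum is $kh(\mu_k+o(1))$, where $\mu_k\to3\mu$ as $k\to\infty$. The size $N$ is at most $3kh+2kR$, and $\ln\gamma=\frac{2kh}{R}\ln5+O(1)$. Therefore
$$\liminf_{h\to\infty}\frac{\ln v}{N}\ge\frac{\mu_k}3-\frac{2k\ln5}{3R}.$$
Taking $k$ large and then $R$ large brings the right side as close to $\mu$ as we wish.
\end{proof}

\section{Arbitrary Rational Probabilities}
\label{sec_all}

So far we have efficient networks only for special probabilities. In this section, we show that one efficient network can serve as the radix for all targets.

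\subsection{Mixed-radix construction}

We state the construction for $m$ outputs, since this takes no extra work.

\begin{Theorem}\label{th_radix}
Fix integers $m,B\ge2$ and a reduced fraction $\theta=\frac uv\in(0,1)$. There is a constant $C$ with the following property. Let $a_1,\dots,a_m$ be positive integers with sum $b$ and minimum $a$. Then $\{\frac{a_1}b,\dots,\frac{a_m}b\}$ is realized by a network with at most
\begin{itemize}
\item $\log_va$ splitters of probability $\theta$,
\item $\log_B(b/a)+C$ splitters of probability $\frac1B$, and
\item $C$ fair splitters.
\end{itemize}
Its expected latency is at most $C$.
\end{Theorem}

\begin{proof}
a) \emph{The digits.} Let $n=\max(0,\lfloor\log_va\rfloor-2)$, so that $v^n\le a<v^{n+3}$. Consider the sums $\sum_{j=1}^nd_ju^jv^{n-j}$ with $0\le d_j<v$. Two different digit strings give different residues modulo $v^n$, as we see from the largest $j$ at which they differ. So every residue occurs, and we can write
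$$\frac{a_i}{v^n}=z_i+\sum_{j=1}^nd_{ij}\theta^j,\qquad z_i\in\mathbb Z,\quad0\le d_{ij}<v .$$
If $n=0$, then $z_i=a_i>0$. If $n\ge1$, the left side is at least $v^2$ and the sum is at most $(v-1)\frac{\theta}{1-\theta}\le(v-1)^2$, so again $z_i>0$.

We also have $z_i<v^3b/a$. So with $l=\lfloor\log_B(v^3b/a)\rfloor$, we can write $z_i=\sum_{j=-l}^0d_{ij}B^{-j}$ with $0\le d_{ij}<B$. Put $w_j=B^{-j}$ for $j\le0$ and $w_j=\theta^j$ for $j\ge0$. Then
\begin{equation}\label{eq_digits}
\sum_{j=-l}^nd_{ij}w_j=\frac{a_i}{v^n}.
\end{equation}

b) \emph{The network.} Build a chain of stages $j=-l,\dots,n$, with the input at stage $-l$. Stage $j$ passes the token to stage $j+1$ with probability $\theta_j$. Here $\theta_j=\frac1B$ for $j<0$, $\theta_j=\theta$ for $0\le j<n$, and $\theta_n=0$. This takes $l$ splitters of probability $\frac1B$ and $n$ of probability $\theta$. In one pass, the token reaches stage $j$ with probability $B^{-l}w_j$.

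A token that leaves the chain at stage $j$ enters a terminal subnetwork. This sends it to output $i$ with probability
$$\frac{d_{ij}}{M(1-\theta_j)},\qquad\text{where }M=mv\max(v,B),$$
and otherwise returns it to the input. These probabilities sum to at most $1$, because $1-\theta_j\ge\frac1v$. They are rational, so the subnetwork can be made of fair splitters \cite{ZCB}. At most $3\max(v,B)^m$ different subnetworks occur. We build each of them once and let the stages share it, so the number of fair splitters is bounded.

c) \emph{Correctness and latency.} By (\ref{eq_digits}), one pass ends at output $i$ with probability $a_i/(MB^lv^n)$. This is proportional to $a_i$, so the token finally exits at output $i$ with probability $a_i/b$.

Since $B^lv^n\le v^3b$, a pass ends at an output with probability at least $1/(Mv^3)$. The expected number of stages in a pass is $\sum_jB^{-l}w_j\le2+v$, and there are only boundedly many terminal subnetworks. So the expected latency is bounded.
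\end{proof}

\subsection{Unknown bias}

We define
$$\kappa=\inf\frac{S(a/b)}{\log_2b},$$
where the infimum is over all reduced fractions in $(0,1)$. It is the cost per bit of the most favorable targets. Our main theorem bounds it and shows that almost every target has asymptotically the same cost.

\begin{Theorem}\label{th_main}
We have
$$1.892<\frac3{\log_23}\le\kappa\le\frac{\ln2}\mu<2.146 .$$
For every $\epsilon>0$ there is a constant $C$ such that every reduced fraction $0<\frac ab\le\frac12$ satisfies
$$\kappa\log_2b\le S(\tfrac ab)\le(\kappa+\epsilon)\log_2a+2.881\log_2\tfrac ba+C .$$
For each fixed $p$, the networks that give the upper bound have expected latency bounded independently of $\frac ab$.
\end{Theorem}

\begin{proof}
The bounds on $\kappa$ follow from Theorems~\ref{th_lower} and~\ref{th_lattice}. The lower bound on $S$ holds by definition.

For the upper bound, choose a reduced fraction $\theta=\frac uv$ with $S(\theta)\le(\kappa+\epsilon)\log_2v$, and take $B$ from Theorem~\ref{th_fan}. Apply Theorem~\ref{th_radix} to the numerators $a$ and $b-a$. Replace each splitter by a smallest bias-free network for $\theta$, $\frac1B$ or $\frac12$, as appropriate. The result is bias-free, and its size is at most
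$$S(\theta)\log_va+S(\tfrac1B)\log_B\tfrac ba+O(1).$$
This is the stated bound. For fixed $p$, each of the three substituted networks has finite expected latency, so the total stays bounded.
\end{proof}

In particular, $S(\frac ab)=(\kappa+o(1))\log_2b$ whenever $b\to\infty$ and $\min(a,b-a)\ge b^{1-o(1)}$. This covers all targets bounded away from $0$ and $1$. For arbitrary targets we get $S(\frac ab)\le2.881\log_2b+O(1)$. So substituting von Neumann's procedure into a network of fair splitters is never optimal once $b$ is large enough.

\subsection{Vanishing bias and known bias}

In two neighboring models, the same construction is optimal up to an additive constant.

\begin{Theorem}\label{th_other}
Let $\frac ab\in(0,1)$ be reduced.
\begin{enumerate}
\item The least size of a network whose output probability tends to $\frac ab$ as $p\to0$ is $3\log_3b+O(1)$, with an absolute constant.
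\item Fix $\delta>0$ and a known rational bias $p=\frac uv$ in lowest terms. If $\delta\le\frac ab\le1-\delta$, then the least number of $p$-splitters that realizes $\frac ab$ is $\log_vb+O(1)$, with a constant depending on $v$ and $\delta$.
\end{enumerate}
\end{Theorem}

\begin{proof}
1) The lower bound is Theorem~\ref{th_lower}. For the upper bound, join three splitters into a cycle by their T-edges. Send the H-edge of the input to output $1$ and the other two H-edges to output $0$. This network has probability $p/(1-q^3)$, which tends to $\frac13$. Substitute it into Theorem~\ref{th_radix} with $\theta=\frac1B=\frac13$, and use von Neumann's procedure for the fair splitters. The size is at most $3\log_3b+O(1)$. By (\ref{eq_harm}), the output probability is continuous in the probability of the substituted network, so it tends to $\frac ab$.

2) The numerator and denominator of (\ref{eq_forest}) are multiples of $v^{-N}$, and the denominator is at most $(p+q)^N=1$. Hence $b\le v^N$. The upper bound is Theorem~\ref{th_radix} with $\theta=p$ and $B=2$, again with von Neumann's procedure for the fair splitters.
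\end{proof}

\section{Rational Distributions}
\label{sec_dist}

A network with $m$ outputs is bias-free if its whole output distribution is independent of $p$. The additional outputs do not change the rate.

\begin{Theorem}\label{th_dist}
Fix $m\ge2$ and $\delta>0$. Let $\{\frac{a_1}b,\dots,\frac{a_m}b\}$ be a distribution with least common denominator $b$ and with all probabilities at least $\delta$. The least size of a bias-free network for it is $(\kappa+o(1))\log_2b$ as $b\to\infty$.
\end{Theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th_radix} exactly as in Theorem~\ref{th_main}.

For the lower bound, take a bias-free network of size $N$ for the distribution. Fix $R\geq2$, and put $\gamma=R^R(2R^2b^2)^{1/R}$. Start with $t_1=1$ and $y=a_1$. For $i=2,\dots,m$, apply Lemma~\ref{lem_shift} to the vectors
$$(y,a_{i+1},\dots,a_m,b)\quad\text{and}\quad(a_i,0,\dots,0),$$
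whose entries are at most $Rb$. It gives $t_i\in\{1,\dots,R\}$, and we replace $y$ by $y+t_ia_i$. Since $\gcd(a_1,\dots,a_m,b)=1$, we end with $y=\sum_it_ia_i$ and $\gcd(y,b)\le\gamma^{m-1}$.

Now connect output $i$ to a bias-free network for $\frac{t_i}{R+1}$. This adds a number of splitters bounded in terms of $m$ and $R$. The new network has two outputs and realizes $\frac y{(R+1)b}$, whose reduced denominator is at least $b/\gamma^{m-1}$. By the definition of $\kappa$,
$$N\ge\kappa\Big(1-\frac{2(m-1)}R\Big)\log_2b-O_{m,R}(1).$$
Since $R$ is arbitrary, the theorem follows.
\end{proof}

\section{Concluding Remarks}
\label{sec_end}

We studied the size of stochastic flow networks whose splitters share an unknown bias. The lower bound comes from the behavior of a network at small $p$. The upper bounds come from planar networks, in which the bias cancels without each splitter being made fair. Table~\ref{tab_compare} compares the results with those for fair splitters.

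\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|}
\hline
Splitters & Optimal size\\ \hline
Fair \cite{ZCB} & $\lceil\log_2b\rceil$\\ \hline
Known reduced bias $u/v$ & $\log_vb+O(1)$\\ \hline
Bias tending to $0$ & $3\log_3b+O(1)$\\ \hline
Unknown bias & $(\kappa+o(1))\log_2b$, \ $1.892<\kappa<2.146$\\ \hline
\end{tabular}
\caption{Optimal size for a reduced fraction $\frac ab$. The second and fourth rows assume that $\frac ab$ is bounded away from $0$ and $1$.}
\label{tab_compare}
\end{table}

We have not determined $\kappa$. Our lower bound uses only the limit $p\to0$, where Theorem~\ref{th_other} shows it to be tight, so an improvement has to use other values of $p$ as well. We also do not know whether targets close to $0$, such as $\frac1b$, have a rate larger than $\kappa$. For them our upper bound is $2.881\log_2b+O(1)$.

\appendix

\begin{Lemma}\label{lem_shift}
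Let $U$ and $W$ be linearly independent integer vectors with entries of absolute value at most $X$. Let $g$ be the greatest common divisor of all their entries. For every integer $R\ge2$ there is $t\in\{1,\dots,R\}$ with
$$\cont(U+tW)\le g\,R^R(2X^2)^{1/R}.$$
\end{Lemma}

\begin{proof}
Dividing by $g$, we may assume that $g=1$. Let $g_t=\cont(U+tW)$, and choose a nonzero minor $D=U_iW_j-U_jW_i$. Replacing $U$ by $U+tW$ does not change $D$, so every $g_t$ divides $D$.

For $s<t$, the number $\gcd(g_s,g_t)$ divides all entries of $(t-s)W$ and of $(t-s)U$. Hence it divides $t-s$. Comparing the exponents of each prime gives
$$\prod_{t=1}^Rg_t\le\operatorname{lcm}(g_1,\dots,g_R)\prod_{s<t}\gcd(g_s,g_t)\le2X^2R^{R^2}.$$
The smallest $g_t$ therefore satisfies the bound.
\end{proof}

\begin{Lemma}\label{lem_growth}
For the polynomials in (\ref{eq_rec}), the limit
$$\mu_k=\lim_{h\to\infty}\frac1{kh}\sum_{\zeta^k=1}\ln|P_{h+1}(\zeta)|$$
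exists for each $k$, and $\mu_k\to3\mu$ as $k\to\infty$.
\end{Lemma}

\begin{proof}
Let $|\zeta|=1$. The recurrence for $P_j(\zeta)$ has characteristic polynomial
$$\chi(\zeta,\lambda)=\lambda^2-\zeta(3-\zeta)\lambda+\zeta .$$
The product of its roots has modulus $1$. Let $\rho(\zeta)\ge1$ be the larger modulus of a root. It is a continuous function of $\zeta$.

Since $|3-\zeta|\ge2$, we have $|P_{j+1}(\zeta)|\ge2|P_j(\zeta)|-|P_{j-1}(\zeta)|$. By induction, $|P_j(\zeta)|$ is nondecreasing in $j$, and so it is at least $1$.

If $\zeta\ne1$, the sum of the roots has modulus greater than $2$. So one root lies outside the unit circle and the other inside. As $P_j(\zeta)$ does not tend to $0$, the larger root occurs in it with a nonzero coefficient. Hence $\frac1h\ln|P_{h+1}(\zeta)|\to\ln\rho(\zeta)$. This also holds at $\zeta=1$, where $P_j(1)=\rho(1)=1$.

Thus $\mu_k$ is the average of $\ln\rho$ over the $k$th roots of unity. It tends to the average of $\ln\rho$ over the circle, which is $\mathrm m(\chi)$ by Jensen's formula.

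To evaluate $\mathrm m(\chi)$, substitute $\zeta=x^2/y$ and $\lambda=x/y^2$. This is a surjective endomorphism of the torus, so it preserves averages. With $\omega=e^{2\pi i/3}$,
$$\frac{\chi}{\zeta\lambda}=\frac{1+x^3+y^3-3xy}{xy}=\frac1{xy}\prod_{j=0}^2(1+\omega^jx+\omega^{2j}y).$$
Each of the three linear factors contributes $\mu$. So $\mathrm m(\chi)=3\mu$.
\end{proof}

\end{document}
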